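# THE EXPONENTS FOR WHICH A DELTA ESTIMATOR IS UNIVERSALLY CONSISTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a delta estimator of a density with respect to a nonzero, nonatomic σ-finite measure, and consider the set of $p\in[1,\infty)$ for which it is consistent in $L_p$ at every density in $L_p$. For convergence in probability, the possible sets are exactly the $F_\sigma$ sets. Thus some histogram is universally consistent precisely for rational $p$, while no delta estimator is so precisely for irrational $p$. For convergence in mean, the possible sets are exactly the intervals and the $F_\sigma$ subsets of $(1,2)$. For almost sure convergence, the set is always $F_{\sigma\delta}$, and every $F_{\sigma\delta}$ subset of $[2,\infty)$ occurs.

*Key words and phrases:* Delta estimators, universal consistency, histograms, interpolation, Borel classes.

## 1. Introduction

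Let $\mu$ be a nonzero σ-finite Borel measure on $\mathbb R^d$, and let $X_1,X_2,\dots$ be independent observations from a distribution $P$ with density $f=dP/d\mu$. A *delta estimator* has the form
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),$$
where the $K_n$ are nonrandom real Borel functions. Histograms, kernel estimators and orthogonal series estimators with deterministic smoothing have this form; see Whittle (1958) and Walter and Blum (1979). We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$, allowing the value $+\infty$, and $\mathcal D_p$ for the set of densities in $L_p(\mu)$.

DEFINITION 1.1. *Sets of exponents.* The sets $\mathcal W,\mathcal S,\mathcal M$ of a delta estimator consist of those $p\in[1,\infty)$ such that, for every $f\in\mathcal D_p$, respectively:

- $\|\hat f_n-f\|_p\to0$ in probability (*weak* universal consistency);
- $\|\hat f_n-f\|_p\to0$ almost surely (*strong* universal consistency);
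- $E\|\hat f_n-f\|_p^p\to0$ (universal consistency *in mean*).

Clearly $\mathcal S\subset\mathcal W$ and $\mathcal M\subset\mathcal W$. Vidal-Sanz and Delgado (2004) give sufficient conditions for a given $p$ to belong to these sets. They point out that the degree of universality depends on $p$, and they treat the weak and mean definitions as equivalent. Changing $p$ has two opposite effects: when $\mu$ is finite, a larger $p$ makes the loss more demanding, but it also removes densities from the class. One might hope to complete their theory by a principle for passing from some exponents to others, at least by interpolation.

The work we know does not decide this question. Abou-Jaoude (1976) and Devroye (1983) characterize $L_1$ consistency for histograms and kernel estimators. Vidal-Sanz (2005) treats pointwise universal consistency of delta estimators. Birgé (2014, Sec. 1.1.1) shows that packing small cells into a short interval makes the $L_2$ risk of a histogram large, and our histograms use this device. For nearest neighbor regression, Györfi *et al.* (2026) obtain necessary and sufficient conditions that depend on moment exponents; there the loss stays fixed. Outside statistics, the model for our statements is the theorem of Hahn (1919) and Sierpiński (1921) that the convergence sets of sequences of continuous functions are the $F_{\sigma\delta}$ sets. Recall that an $F_\sigma$ set is a countable union of closed sets, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets.

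This paper determines how much can be passed between exponents. For nonatomic $\mu$ we prove the following, where intervals include points and the empty set.

1. The possible sets $\mathcal W$ are exactly the $F_\sigma$ subsets of $[1,\infty)$. Histograms give all those containing $1$.
2. The possible sets $\mathcal M$ are exactly the intervals and the $F_\sigma$ subsets of $(1,2)$. Nonnegative kernels give exactly the intervals.
3. The set $\mathcal S$ is always $F_{\sigma\delta}$. Every $F_\sigma$ subset of $[1,\infty)$ and every $F_{\sigma\delta}$ subset of $[2,\infty)$ occurs.

So there is no interpolation theorem for weak or strong universal consistency. There is one in mean, and it can fail only for signed kernels with both endpoints strictly between $1$ and $2$.

Section 2 states the restrictions that hold for every delta estimator. Section 3 gives the constructions, and Section 4 discusses their scope. All proofs are in Section 5.

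## 2. Restrictions on the set of exponents

In this section $\mu$ may have atoms, and nothing is assumed about the kernels beyond measurability. Definition 1.1 quantifies over an uncountable class of densities, so it is not evident that the three sets are even Borel.

THEOREM 2.1. *For every delta estimator, $\mathcal W$ and $\mathcal M$ are $F_\sigma$ sets, and $\mathcal S$ is an $F_{\sigma\delta}$ set.*

The irrationals are not an $F_\sigma$ set, by Baire's theorem. Hence no delta estimator is weakly universally consistent precisely at the irrational exponents.

For convergence in mean more is true. Consider the operators
$$\alpha_nh(x)=\int K_n(x,z)h(z)\,\mu(dz),\qquad |\alpha|_nh(x)=\int|K_n(x,z)|h(z)\,\mu(dz).$$
Assumption A.1 of Vidal-Sanz and Delgado (2004) at the exponent $p$ says that the $|\alpha|_n$ are uniformly bounded on $L_p(\mu)$.

THEOREM 2.2. *Interpolation in mean. Let $p_0<p_1$ belong to $\mathcal M$. Then $[p_0,p_1]\subset\mathcal M$ under any one of the following conditions:*

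(i) *$p_1\ge2$;*

(ii) *$K_n\ge0$ for all $n$;*

(iii) *A.1 holds at $p_0$;*

(iv) *$p_0=1$.*

Combining the two theorems gives a dichotomy.

COROLLARY 2.1. *The set $\mathcal M$ is an interval or an $F_\sigma$ subset of $(1,2)$. If the kernels are nonnegative, it is an interval.*

## 3. Estimators with a prescribed set of exponents

Throughout this section $\mu$ is nonatomic.

### 3.1 *Convergence in probability*

THEOREM 3.1. *For every $F_\sigma$ set $G\subset[1,\infty)$ there is a delta estimator with nonnegative kernels and $\mathcal W=\mathcal S=G$. If $1\in G$, it can be a histogram. For Lebesgue measure on $[0,1)$ or $\mathbb R$, the cells of this histogram can be intervals whose maximal length tends to zero.*

*Example 1.* Start with a regular histogram on $[0,1)$ with about $\log n$ cells. At a sparse sequence of sample sizes $n$, cut an interval of length $n^{-3/2}$ into $\lceil n^{1/4}\rceil$ equal cells, placed as in the proof of Theorem 3.1. That proof shows that the estimator is strongly universally consistent for $p<2$ and for $p>3$, but not weakly so for $2<p<3$. For large $p$, no density in $L_p$ is concentrated enough to put observations in the small cells. For small $p$, the spikes caused by such observations have small norm. In between, neither protection is available.

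*Example 2.* Take $G=\mathbb Q\cap[1,\infty)$. The resulting histogram has $1\in\mathcal M$ by bounded convergence. By Corollary 2.1, $\mathcal M$ is an interval contained in $G$, so $\mathcal M=\{1\}$. The weak and mean definitions therefore disagree at every rational $p>1$. This happens although A.1 holds with constant one and the bias tends to zero in every $L_p$.

### 3.2 *Convergence in mean*

THEOREM 3.2. *Let $G$ be an interval in $[1,\infty)$ or an $F_\sigma$ subset of $(1,2)$. There is a delta estimator with $\mathcal M=G$. When $G$ is an interval, the kernels can be nonnegative.*

For instance, a delta estimator can be universally consistent in mean at $p=5/4$ and $p=7/4$ and nowhere else. By Theorem 2.2, no criterion for consistency in mean that includes A.1 can cover such an estimator at $p=5/4$.

### 3.3 *Strong convergence*

THEOREM 3.3. *For every $F_{\sigma\delta}$ set $G\subset[2,\infty)$ there is a delta estimator with nonnegative kernels and $\mathcal S=G$.*

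In particular, $\mathcal S$ can be the set of irrational $p>2$, which is impossible for $\mathcal W$.

## 4. Final remarks

Among subsets of $[2,\infty)$, all three classifications are complete for nonatomic $\mu$. Convergence in mean gives the intervals, convergence in probability gives the $F_\sigma$ sets, and almost sure convergence gives the $F_{\sigma\delta}$ sets. We do not know whether every $F_{\sigma\delta}$ subset of $[1,\infty)$ is a set $\mathcal S$.

Some assumption on $\mu$ is needed in Section 3. For counting measure on the integers, $\mathcal D_p$ does not depend on $p$ and $\|\cdot\|_p$ decreases with $p$, so each of the three sets is empty or a half-line.

The constructed kernels vary irregularly with $n$, as the definition of a delta estimator permits. We make no claim about restricted families such as nested partitions.

## 5. Proofs

### 5.1 *Proofs of Section 2*

Put $\|u\|_{1,p}=\|u\|_1+\|u\|_p$. In this norm $\mathcal D_p$ is complete, and the bounded densities are dense in it. For any measure, Hölder's inequality gives
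$$\|v\|_p\le\max\{\|v\|_{p_0},\|v\|_{p_1}\},\qquad p_0\le p\le p_1. \tag{5.1}$$

For a sequence $V=(V_n)$ of random functions, let $\rho_{N,p}(V)$ denote
$$\sup_{n\ge N}E(1\wedge\|V_n\|_p),\qquad E\Big(1\wedge\sup_{n\ge N}\|V_n\|_p\Big),\qquad \sup_{n\ge N}(E\|V_n\|_p^p)^{1/p}$$
in the weak, strong and mean cases, respectively. Each is even and subadditive in $V$, nonincreasing in $N$, and lower semicontinuous in $p$ by Fatou's lemma. With $V^f=(\hat f_n-f)_n$, consistency at $f$ means that $\rho_{N,p}(V^f)\to0$ as $N\to\infty$.

The map $f\mapsto\rho_{N,p}(V^f)$ is lower semicontinuous on $\mathcal D_p$. Indeed, it or its $p$th power is a supremum of integrals
$$\int\Phi(z_1,\dots,z_n;f)\prod_i f(z_i)\,d\mu^n,$$
with $\Phi\in[0,\infty]$ continuous in $f$. Fatou's lemma applies along almost everywhere convergent subsequences.

Next we couple the estimators at two densities. Let $\int u\,d\mu=0$ and $0<\tau=\int u^+d\mu\le1$. Take independent variables $B_i,Y_i,Z_i$, where $B_i$ is Bernoulli$(\tau)$, and $Y_i$ and $Z_i$ have densities $u^+/\tau$ and $u^-/\tau$. Define
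$$T_n^u=\frac1n\sum_{i=1}^nB_i\{K_n(\cdot,Y_i)-K_n(\cdot,Z_i)\},\qquad T^0=0.$$
Suppose $u=f-g$ for densities $f$ and $g$. When $B_i=1$, use $Y_i$ in the sample from $f$ and $Z_i$ in the sample from $g$. When $B_i=0$, use a common observation with density $(f\wedge g)/(1-\tau)$. Then
$$V^f-V^g=T^u-u. \tag{5.2}$$
The law of $T^u$ depends only on $u$.

Let $U_{N,p}$ be the set of bounded $u$ with $\int u\,d\mu=0$ and $\|u\|_{1,p}<1/N$. Consider the condition

**B($\delta$).** There is $N$ such that $\rho_{N,p}(T^u)\le\delta$ for all $u\in U_{N,p}$.

If some $N$ works, so does every larger one. Finally, let $J$ be the set of $p$ for which the estimator is consistent in $L_p$, in the sense considered, at every bounded density. By (5.1), applied to $\mu$ or to its product with the probability measure, $J$ is an interval.

LEMMA 5.1. *In each of the three senses, the estimator is universally consistent in $L_p$ if and only if $p\in J$ and* B($\delta$) *holds for every $\delta>0$.*

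PROOF. Necessity follows the Baire category proof of the Banach–Steinhaus theorem. The closed sets $\{f:\rho_{N,p}(V^f)\le\delta/3\}$ cover $\mathcal D_p$. One of them therefore contains a ball of $\mathcal D_p$, with center $f_0$, say. For $u\in U_{N,p}$, the densities
$$f=(1-\tau)f_0+u^+,\qquad g=(1-\tau)f_0+u^-$$
are within $(\|f_0\|_{1,p}+1)/N$ of $f_0$. For large $N$ they lie in the ball, and (5.2) gives $\rho_{N,p}(T^u)\le2\delta/3+1/N\le\delta$.

Conversely, take $N\ge1/\delta$ as in B($\delta$). Given $f\in\mathcal D_p$, choose bounded densities $g_j\to f$ with $g_j-g_1\in U_{N,p}$ for all $j$. For $M\ge N$, (5.2) gives
$$\rho_{M,p}(V^{g_j})\le\rho_{M,p}(V^{g_1})+2\delta .$$
By lower semicontinuity, the same bound holds for $\rho_{M,p}(V^f)$. Let $M\to\infty$ and then $\delta\to0$. ∎

LEMMA 5.2. *There is an absolute constant $\delta_0>0$ such that, in the weak case,* B($\delta_0$) *implies* B($\delta$) *for all $\delta>0$. In the mean case,* B($\delta_1$) *for any one finite $\delta_1$ implies* B($\delta$) *for all $\delta>0$.*

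PROOF. Let $q=\max(p,2)$, and let $\varepsilon_j$ be independent random signs. Every $L_p$ space has cotype $q$, that is,
$$E_\varepsilon\Big\|\sum\varepsilon_jy_j\Big\|_p\ge c_p\Big(\sum\|y_j\|_p^q\Big)^{1/q}. \tag{5.3}$$
By the Kahane and Paley–Zygmund inequalities, there is an absolute $\kappa\in(0,1/2]$ such that
$$\Pr{}_\varepsilon\Big\{\Big\|\sum\varepsilon_jy_j\Big\|_p\ge\frac{c_p}2\Big(\sum\|y_j\|_p^q\Big)^{1/q}\Big\}\ge\kappa. \tag{5.4}$$
See Ledoux and Talagrand (1991, Chaps. 4 and 9). Inequality (5.4) remains true if some $y_j\notin L_p$, since then at least half of the sign choices give infinite norm.

Take $N$ from the hypothesis, and fix $n\ge N$, $u\in U_{N,p}$ and an integer $L\ge1$. Since $U_{LN,p}=L^{-1}U_{N,p}$, it suffices to show that $T_n^{u/L}$ is small for large $L$, uniformly in $n$ and $u$.

*Mean case.* Assign to each summand of $T_n^u$, independently and uniformly, one of $L$ colors. Let $y_j$ be the part with color $j$. A sum of $l$ of the $y_j$ has the law of $T_n^{lu/L}$. Thus every signed sum of the $y_j$ has norm at most $2\delta_1$ in $L_p(\Pr\otimes\mu)$. Applying (5.3) in that space gives
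$$(E\|T_n^{u/L}\|_p^p)^{1/p}\le2\delta_1c_p^{-1}L^{-1/q}.$$

*Weak case.* Set $\delta_0=\kappa/8$, and take $N\ge1/\delta_0$. The variable $T_n^u$ is a sum of a binomial$(n,\tau)$ number of independent copies of $n^{-1}\{K_n(\cdot,Y_1)-K_n(\cdot,Z_1)\}$. Let $\Pi^u$ be the same sum with a Poisson$(n\tau)$ number of terms. These two counts are at total variation distance at most $\tau$ (Barbour and Hall (1984)). Hence $E(1\wedge\|\Pi^v\|_p)\le2\delta_0$ for all $v\in U_{N,p}$.

Let $y_1,\dots,y_L$ be independent copies of $\Pi^{u/L}$. A sum of $l$ of them has the law of $\Pi^{lu/L}$. Therefore
$$\Pr\Big\{\Big\|\sum\varepsilon_jy_j\Big\|_p\ge1\Big\}\le4\delta_0=\kappa/2 .$$
By (5.4), $\sum\|y_j\|_p^q<C:=(2/c_p)^q$ with probability at least $1/2$. Independence gives $(Ee^{-\|y_1\|_p^q})^L\ge e^{-C}/2$, and so $E(1-e^{-\|y_1\|_p^q})\le(C+1)/L$. Returning to the binomial count,
$$E(1\wedge\|T_n^{u/L}\|_p)\le\{2(C+1)/L\}^{1/q}+1/L.\qquad∎$$

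PROOF OF THEOREM 2.1. Let
$$F_{N,\delta}=\{p:\rho_{N,p}(T^u)\le\delta\text{ for all }u\in U_{N,p}\}.$$
Its complement is the union, over bounded integrable $u$ with integral zero and $\|u\|_1<1$, of the sets
$$\{p:\|u\|_{1,p}<1/N\}\cap\{p:\rho_{N,p}(T^u)>\delta\}.$$
These sets are open, because $\|u\|_{1,p}$ is continuous in $p$ and $\rho_{N,p}$ is lower semicontinuous in $p$. So $F_{N,\delta}$ is closed.

By Lemma 5.1, each set of exponents equals $J\cap\bigcap_k\bigcup_NF_{N,1/k}$, which is $F_{\sigma\delta}$. In the weak and mean cases, Lemma 5.2 reduces this to $J\cap\bigcup_NF_{N,\delta_0}$, which is $F_\sigma$. ∎

Theorem 2.2 needs three more lemmas. From now on $g$ is a fixed bounded density, and $\rho$ and $J$ refer to the mean case.

LEMMA 5.3. *We have $p\in\mathcal M$ if and only if $p\in J$ and there is $N$ such that, for every $R$,*
$$\sup\{E\|\hat f_n\|_p^p:\ n\ge N,\ f\in\mathcal D_p,\ \|f\|_p\le R\}<\infty. \tag{5.5}$$

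PROOF. Let $p\in\mathcal M$. Choose $N$ as in B(1), large enough that $\rho_{N,p}(V^g)\le1$. If $f$ is bounded and $\|f\|_p\le R+1$, the segment from $g$ to $f$ splits into $L$ equal steps in $U_{N,p}$, where $L$ depends only on $N$, $R$ and $g$. By (5.2), $\rho_{N,p}(V^f)\le1+2L$. Lower semicontinuity extends this bound to every $f$ with $\|f\|_p\le R$.

Conversely, $T^u$ is the difference of the coupled estimators at the densities $(1-\tau)g+u^\pm$. Thus (5.5) gives B($\delta_1$) for some finite $\delta_1$. Apply Lemmas 5.2 and 5.1. ∎

For $r\in\{1,2\}$, put $\psi_{p,r}(s)=s^r$ on $[0,1]$ and $\psi_{p,r}(s)=s^p$ on $[1,\infty)$. The next estimate is a form of the inequalities of Rosenthal (1970) and Johnson and Schechtman (1989). We include a proof of the version we need.

LEMMA 5.4. *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. real variables with $E|\xi|^p<\infty$, and let*
$$\Lambda=\inf\{\lambda>0:nE\psi_{p,2}(|\xi|/\lambda)\le1\}.$$
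*Then $(E|\sum\xi_i|^p)^{1/p}\asymp n|E\xi|+\Lambda$, with constants depending only on $p$.*

PROOF. Let $Q=(\sum\xi_i^2)^{1/2}$. Symmetrization and Khintchine's inequality give
$$\Big(E\Big|\sum\xi_i\Big|^p\Big)^{1/p}\asymp n|E\xi|+(EQ^p)^{1/p}.$$
Unless $\xi=0$, rescale so that $nE\psi_{p,2}(|\xi|)=1$. We must show that $EQ^p\asymp1$.

For $p\ge2$ we have $\psi_{p,2}(s)=\max(s^2,s^p)$. Rosenthal's inequality gives
$$EQ^p\le C_p\{(nE\xi^2)^{p/2}+nE|\xi|^p\}\le2C_p .$$
The lower bound follows from $EQ^2+EQ^p\ge nE\xi^2+nE|\xi|^p\ge1$.

For $p<2$, the inequality
$$Q^p\le\Big(\sum\xi_i^21_{\{|\xi_i|\le1\}}\Big)^{p/2}+\sum|\xi_i|^p1_{\{|\xi_i|>1\}}$$
gives $EQ^p\le2$. If $nE(1\wedge\xi^2)\ge1/2$, then $EQ^p\ge1-Ee^{-Q^2}\ge1-e^{-1/4}$. Otherwise $nE|\xi|^p1_{\{|\xi|>1\}}\ge1/2$ and $\Pr(|\xi|\le1)^{n-1}\ge1/2$. The event that exactly one $|\xi_i|$ exceeds $1$ then contributes at least $1/4$ to $EQ^p$. ∎

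Let $\Lambda_{n,p}f(x)$ be the value of $\Lambda$ for $\xi=K_n(x,X_1)/n$. Integration in $x$ gives
$$(E\|\hat f_n\|_p^p)^{1/p}\asymp\|\alpha_nf\|_p+\|\Lambda_{n,p}f\|_p. \tag{5.6}$$
If $E|\xi|^p=\infty$ on a set of $x$ of positive measure, both sides are infinite.

The threshold $2$ enters through the following pointwise inequality.

LEMMA 5.5. *Let $1\le p_0<p<p_1$ and $1/p=(1-\theta)/p_0+\theta/p_1$. Let $r\in\{1,2\}$ satisfy $r\le p_1$. For $a_0,a_1\ge0$ and $F\ge1$,*
$$\psi_{p,2}(a_0^{1-\theta}a_1^\theta)F^{1/p}\le\max\{\psi_{p_0,r}(a_0)F^{1/p_0},\ \psi_{p_1,2}(a_1)F^{1/p_1}\}.$$

PROOF. We may assume $a_0a_1>0$. Write the maximum as $e^{-b}$, and put $t_j=1/p_j$ and $v(t)=b+t\log F$. Define $\phi_r(t)=v(t)/r$ when $v(t)\ge0$, and $\phi_r(t)=tv(t)$ when $v(t)\le0$. The inequality $\psi_{1/t,r}(a)F^t\le e^{-b}$ is equivalent to $\log a\le-\phi_r(t)$. It therefore suffices to prove
$$\phi_2(1/p)\le(1-\theta)\phi_r(t_0)+\theta\phi_2(t_1).$$

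If $v$ does not change sign on $[t_1,t_0]$, then $\phi_2$ is convex there. Since $\phi_2\le\phi_r$, the claim follows.

Otherwise $v(t^*)=0$ for some $t^*\in(t_1,t_0)$. The function $\phi_2$ is convex on each side of $t^*$. Hence it lies below the broken line through $(t_1,\phi_2(t_1))$, $(t^*,0)$ and $(t_0,\phi_r(t_0))$. The two slopes of this line are $t_1\log F$ and $r^{-1}\log F$. Since $t_1\le1/r$, the broken line is convex and lies below its chord. ∎

PROOF OF THEOREM 2.2. Let $p_0<p<p_1$, with $\theta$ as above. Since $J$ is an interval, we only need (5.5) at $p$. Choose $N$ for which (5.5) holds at both endpoints. Let $n\ge N$, $f\in\mathcal D_p$ and $\|f\|_p\le R$. The constants $C$ below do not depend on $n$ or $f$.

*Step 1: the expectation.* If $h\ge0$ and $\|h\|_{1,p_j}\le1$, then $h+(1-\int h\,d\mu)g$ is a density with bounded $L_{p_j}$ norm. By (5.5), (5.6) and linearity,
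$$\|\alpha_nh\|_{p_j}\le C\|h\|_{1,p_j}\qquad(h\in L_1\cap L_{p_j},\ j=0,1), \tag{5.7}$$
and the integrals defining $\alpha_nh$ converge absolutely almost everywhere.

The function $f1_{\{f\le1\}}$ has both norms $\|\cdot\|_{1,p_j}$ at most $2$. By (5.1), its image is bounded in $L_p$. The set $\{f>1\}$ has measure at most $1$, so $\|h\|_{1,p_j}\le2\|h\|_{p_j}$ for $h$ supported there. The Riesz–Thorin theorem on this set bounds $\|\alpha_n(f1_{\{f>1\}})\|_p$. Hence $\|\alpha_nf\|_p\le C$.

*Step 2: two auxiliary densities.* Put
$$F=(f\vee1)^p,\qquad f_j=(f\wedge1)F^{1/p_j},\qquad g_j=\frac{f_j+g}{\int(f_j+g)\,d\mu}.$$
Both $\int f_j\,d\mu$ and $\int f_j^{p_j}d\mu$ are at most $1+R^p$. Thus $\|g_j\|_{p_j}\le C$ and $f_j\le Dg_j$, where $D=2+R^p$.

Set $\lambda_1=\Lambda_{n,p_1}g_1$. In case (i), set $r=2$ and $\lambda_0=\Lambda_{n,p_0}g_0$. In the other cases, set $r=1$ and $\lambda_0=\Lambda_{n,p_0}g_0+|\alpha|_ng_0$. We claim that
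$$\|\lambda_j\|_{p_j}\le C,\qquad j=0,1. \tag{5.8}$$

By (5.5) and (5.6), only the term $|\alpha|_ng_0$ needs attention. In case (ii) it equals $\alpha_ng_0$, and in case (iii) it is bounded by assumption. In case (iv), take increasing finite partitions $\mathcal A_l$ that generate the Borel sets. By martingale convergence,
$$\sum_{A\in\mathcal A_l}|\alpha_n(g_01_A)|\uparrow|\alpha|_ng_0\quad\text{almost everywhere}.$$
By (5.7), the sums on the left have $L_1$ norm at most $2C$. This proves (5.8).

*Step 3: the variation.* Fix $x$ with $\lambda_0(x)$ and $\lambda_1(x)$ finite. If either vanishes, then $K_n(x,\cdot)=0$ almost everywhere on $\{f>0\}$, and $\Lambda_{n,p}f(x)=0$. Otherwise put $a_j(z)=|K_n(x,z)|/(n\lambda_j(x))$. Since $\psi_{p_0,1}(s)\le s+\psi_{p_0,2}(s)$, in all cases
$$n\int\psi_{p_0,r}(a_0)g_0\,d\mu\le2,\qquad n\int\psi_{p_1,2}(a_1)g_1\,d\mu\le1.$$
Multiply the inequality of Lemma 5.5 by $n(f\wedge1)$ and integrate. Since $f=(f\wedge1)F^{1/p}$, we obtain
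$$n\int\psi_{p,2}(a_0^{1-\theta}a_1^\theta)f\,d\mu\le3D.$$
We have $\psi_{p,2}(s/A)\le\psi_{p,2}(s)/A$ for $A\ge1$. Therefore $\Lambda_{n,p}f\le3D\lambda_0^{1-\theta}\lambda_1^\theta$. Hölder's inequality and (5.8) give $\|\Lambda_{n,p}f\|_p\le C$. Together with Step 1 and (5.6), this proves (5.5). ∎

PROOF OF COROLLARY 2.1. If $\mathcal M$ contains $1$ or a point of $[2,\infty)$, part (iv) or (i) of Theorem 2.2 shows that it is an interval. Otherwise $\mathcal M\subset(1,2)$, and Theorem 2.1 applies. The last assertion is part (ii). ∎

### 5.2 *Proofs of Section 3*

Up to null sets and a constant factor, a nonzero nonatomic σ-finite Borel measure is isomorphic to Lebesgue measure $\lambda$ on $[0,1)$ or on $\mathbb R$. This follows from Kechris (1995, Th. 17.41), applied to pieces of measure one when $\mu$ is infinite. Transporting the kernels preserves the three sets of exponents, nonnegativity, and the property of being a histogram. We therefore work with $\lambda$.

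Write $t=1/p$ and $G^*=\{1/p:p\in G\}$. Let $h_n$ be the largest number $2^{-j}$ not exceeding $1/\log(n+2)$. Let $H_n$ be the kernel of the histogram with cells $[ih_n,(i+1)h_n)$.

LEMMA 5.6. *For each $n$, remove from one cell a possibly empty initial interval of length at most $h_n/2$. Let $\tilde f_n$ be the histogram on the remaining cells, set equal to zero on the removed interval. For every $p$ and $f\in\mathcal D_p$, $\tilde f_n\to f$ in $L_p$ almost surely and in mean.*

PROOF. The maps $f\mapsto E\tilde f_n$ are contractions of $L_p$. They converge to the identity on continuous functions with compact support, so the bias tends to zero.

Put $v_n=\tilde f_n-E\tilde f_n$, and let $\Delta_n$ be the uniform distance between the empirical and true distribution functions. Then $\|v_n\|_\infty\le4\Delta_n/h_n$. Since $\Pr(\Delta_n>x)\le2e^{-2nx^2}$ (Massart (1990)), this bound tends to zero almost surely and in every moment.

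For $p>1$, use $\|v_n\|_p^p\le2\|v_n\|_\infty^{p-1}$. For $p=1$, use $\|v_n\|_1\le2$ and, for every integer $M\ge1$,
$$\|v_n\|_1\le2M\|v_n\|_\infty+2\Pr(|X_1|\ge M)+2\Delta_n.\qquad∎$$

LEMMA 5.7. *Let $T\subset(0,1)$ be an open interval, and let $S\subset T$ be an $F_\sigma$ set.*

(a) *There are pairs $(E_l,C_l)$, $l\ge1$, of disjoint compact subsets of $T$ such that each $t\in S$ lies in all but finitely many $C_l$, and each $t\in T\setminus S$ lies in infinitely many $E_l$.*

(b) *Let $\mathcal E$ be a family of continuous functions on $T$. Suppose that, for each $t^*\in T$ and each compact $C\subset T\setminus\{t^*\}$, some member of $\mathcal E$ is positive at $t^*$ and negative on $C$. Then there is a possibly finite or empty list of $\pi_k\in\mathcal E$ and $\delta_k>0$ such that*
$$\begin{aligned}t\in S&\ \Longrightarrow\ \pi_k(t)\le-\delta_k\ \text{ for all but finitely many }k,\\ t\in T\setminus S&\ \Longrightarrow\ \pi_k(t)\ge\delta_k\ \text{ for infinitely many }k.\end{aligned} \tag{5.9}$$

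PROOF. Write $T\setminus S=\bigcap_jO_j$ with decreasing open sets $O_j\subset T$. Put $d_j(t)=\operatorname{dist}(t,\mathbb R\setminus O_j)$. For $i,j\ge1$ define
$$E_{ij}=\{2^{-i-1}\le d_j\le2^{-i}\},$$
$$C_{ij}=\{t\in T:\operatorname{dist}(t,\partial T)\ge1/(i+j)\}\setminus\{2^{-i-2}<d_j<2^{-i+1}\}.$$
A point of $T\setminus S$ lies in some $E_{ij}$ for every $j$. A point of $S$ lies in finitely many $O_j$, and for each such $j$ it lies in at most three of the removed sets. Enumerating the pairs proves (a).

For (b), compactness gives, for each $l$ with $E_l\neq\emptyset$, finitely many members of $\mathcal E$ and a number $\delta>0$ with two properties. Each of these members is at most $-\delta$ on $C_l$, and their maximum is at least $\delta$ on $E_l$. List all of them, with their $\delta$. ∎

Two bounds are used repeatedly. First, Hölder's inequality gives
$$P(A)\le\|f1_A\|_p\,\lambda(A)^{1-t}. \tag{5.10}$$
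Second, given intervals $A_k\subset[0,1)$, define the *test density*
$$f_t=c_0\sum_{k\ge1}2^{-k}\lambda(A_k)^{-t}1_{A_k}.$$
Its normalizing constant satisfies $c_0\ge1$, and $f_t\in\mathcal D_p$ by Minkowski's inequality. Under $f_t$,
$$P(A_k)\ge2^{-k}\lambda(A_k)^{1-t}. \tag{5.11}$$

PROOF OF THEOREM 3.1. *Construction.* Suppose first that $1\in G$. For $0<t_1<t_2<1$, put
$$a=\frac1{1-t_1},\qquad\pi(t)=a\min\{t-t_1,\ (1/t-1)(t_2-t)\}.$$
On $(0,1)$, this function is positive in $(t_1,t_2)$ and negative outside $[t_1,t_2]$. Apply Lemma 5.7(b) with $T=(0,1)$ and $S=G^*\cap T$. We suppress the index $k$ on $a$, $t_1$ and $t_2$.

Choose increasing sample sizes $n=n_k$ with
$$n^{\delta_k}\ge4^k,\qquad h_n\le2^{-k},\qquad n^{-a}\le h_n/2.$$
The intervals $A_k=[2^{-k},2^{-k}+n^{-a})$ are disjoint, and each is an initial part of a grid cell. At $n=n_k$, cut $A_k$ into $\lceil n^{a(t_2-t_1)}\rceil$ equal cells. Keep the rest of that grid cell as one cell, and leave the other cells unchanged. At all other sample sizes use $H_n$.

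Since $1-a=-at_1$, the length $\ell$ of the new small cells satisfies
$$\tfrac12n^{-at_2}\le n\ell\le n^{-at_2}.$$
Let $N_j$ be their counts. By Lemma 5.6, weak or strong consistency is equivalent to convergence to zero, in the same sense, of
$$R_k=\|\hat f_n1_{A_k}\|_p^p=n^{-p}\ell^{1-p}\sum_jN_j^p.$$

*Exponents in $G$.* For $p=1$, we have $\sum_kER_k=\sum_kP(A_k)\le1$, so $R_k\to0$ almost surely.

Let $p>1$ and $f\in\mathcal D_p$. By (5.10),
$$\Pr(R_k>0)\le nP(A_k)\le\|f\|_p\,n^{a(t-t_1)}.$$
A binomial variable $N$ satisfies $EN^p\le C_p\{EN+(EN)^p\}$. Using Jensen's inequality on each cell, and $1-t=(p-1)t$, we obtain
$$ER_k\le C_p\Big\{P(A_k)(n\ell)^{1-p}+\int_{A_k}f^p\Big\}\le C_p\Big\{2^{p-1}\|f\|_p\,n^{a(p-1)(t_2-t)}+\int_{A_k}f^p\Big\}.$$
Taking the better of the two bounds,
$$E(1\wedge R_k)\le C\Big\{n_k^{\pi_k(t)}+\int_{A_k}f^p\Big\},$$
where $C$ depends only on $p$ and $f$. For $p\in G$, the right side is summable by (5.9). Hence $R_k\to0$ almost surely.

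*Exponents outside $G$.* Use $f_t$, and restrict to the infinitely many $k$ with $\pi_k(t)\ge\delta_k$. By (5.11),
$$nP(A_k)\ge2^{-k}n^{a(t-t_1)}\ge2^k.$$
So $\sum_jN_j\ge nP(A_k)/2$ with probability tending to one. On this event, since $N_j^p\ge N_j$,
$$R_k\ge\tfrac12P(A_k)(n\ell)^{1-p}\ge2^{-k-1}n^{a(p-1)(t_2-t)}\ge2^{k-1}.$$
Thus $p\notin\mathcal W$, and we conclude that $\mathcal W=\mathcal S=G$.

*Removing the exponent one.* If $1\notin G$, construct the histogram for $G\cup\{1\}$. For every $n$, add to its kernel
$$n\,1_{[0,1)}(x)\,1_{[0,e^{-n})}(z). \tag{5.12}$$
For $p>1$, (5.10) gives $\sum_nnP([0,e^{-n}))<\infty$. Almost surely, the added term eventually contributes nothing.

For $p=1$, take the distribution function $1/\log(1/z)$ on $(0,1/e]$. With probability at least $1-1/e$, some observation lies in $[0,e^{-n})$. Then $\int\hat f_n\ge2$, so $\|\hat f_n-f\|_1\ge1$. ∎

PROOF OF THEOREM 3.2. For $G=\emptyset$ take $K_n=0$. Otherwise we use $H_n$, except at increasing sample sizes $n=n_k$, where
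$$K_n(x,z)=H_n(x,z)+n^{1+c}\,1_{B_k}(x)\,1_{A_k}(z)\,\chi(x,z).$$
Here $A_k=[0,n^{-a})$, $B_k=[0,n^{-b})$ and $|\chi|=1$, with parameters depending on $k$.

Let $D_k$ be the term added to the estimator. By Lemma 5.6, consistency in mean is equivalent to $E\|D_k\|_p^p\to0$. Lemma 5.4 gives
$$(E\|D_k\|_p^p)^{1/p}\asymp\|ED_k\|_p+n^{c-bt}\,\omega_t(nP(A_k)), \tag{5.13}$$
where $\omega_t(y)=y^t$ for $y\le1$ and $\omega_t(y)=y^{1/2}$ for $y\ge1$. For $s>0$, the ratio $\omega_t(sy)/\omega_t(y)$ lies between $\min(1,s)$ and $\max(1,s)$.

We use two kinds of blocks, each with an associated function $\pi$. For both kinds we shall have
$$\begin{aligned}(E\|D_k\|_p^p)^{1/p}&\le Cn_k^{\pi_k(t)}+o(1)&&\text{for each }f\in\mathcal D_p,\\ (E\|D_k\|_p^p)^{1/p}&\ge C^{-1}2^{-k}n_k^{\pi_k(t)}&&\text{for }f=f_t,\end{aligned} \tag{5.14}$$
with $C$ independent of $k$.

*Nonnegative blocks.* Take $\chi=1$, $a=1$, $b\in\{0,2\}$ and $c\in\mathbb R$. Then $\|ED_k\|_p=n^{c-bt}nP(A_k)$ and $\omega_t(y)\le1+y$. By (5.10), (5.11) and (5.13), the bounds (5.14) hold for all $t\in(0,1]$, with
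$$\pi(t)=c+(1-b)t=c\pm t.$$

Suppose $G^*$ is an interval with endpoints $s_1\le s_2$. Take $\delta_k=1/k$ and
$$\pi_k(t)=t-s_2\mp2/k\quad(k\text{ odd}),\qquad\pi_k(t)=s_1-t\mp2/k\quad(k\text{ even}).$$
The minus sign is used exactly when the endpoint concerned belongs to $G^*$. Then (5.9) holds with $S=G^*$ and with $(0,1]$ in place of $T$. Choose $n_k^{\delta_k}\ge4^k$. Now (5.14) gives $\mathcal M=G$.

*Signed blocks.* Let $1/2<\sigma<t^*<1$ and $\eta>0$. Put
$$a=\frac1{1-t^*},\qquad b=a\sigma,\qquad c=a(\sigma t^*+\eta).$$
Cut each of $A_k$ and $B_k$ into $2^n$ equal intervals. On the resulting rectangles, let $\chi$ take the entries of a Hadamard matrix of order $2^n$. This is the classical way of making an operator much smaller than its modulus; see Krengel (1963).

The operator with kernel $1_{B_k}(x)1_{A_k}(z)\chi(x,z)$ has norm at most $1$ on $L_1$, and at most $2^{-n/2}$ on $L_2$. For $1<p<2$, the Riesz–Thorin theorem gives
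$$\|ED_k\|_p\le n^{1+c}\,2^{-n(1-t)}\|f\|_p.$$
We require $n_k$ to be so large that $n_k^{1+c}\le2^{\sqrt{n_k}}$. Then $\|ED_k\|_p\to0$ along the signed blocks.

By (5.10) and (5.11), $nP(A_k)$ is at most $\|f\|_p\,n^{a(t-t^*)}$, and under $f_t$ it is at least $2^{-k}n^{a(t-t^*)}$. Substitution in (5.13) proves (5.14) for $t\in(1/2,1)$, with
$$\pi(t)=\begin{cases}a\{\eta-(t-\sigma)(t^*-t)\},&t\le t^*,\\ a\{\eta-(\sigma-\frac12)(t-t^*)\},&t\ge t^*.\end{cases}$$

These functions satisfy the hypothesis of Lemma 5.7(b) on $T=(1/2,1)$. Indeed, given $t^*$ and a compact $C\subset T\setminus\{t^*\}$, choose $\sigma$ between $1/2$ and $\min(C\cup\{t^*\})$, and then choose $\eta$ small.

Now let $G\subset(1,2)$ be $F_\sigma$. Take the signed blocks supplied by Lemma 5.7(b) for $S=G^*$. Merge them into one sequence with the nonnegative blocks for the interval $(1/2,1)$. Choose $n_k$ as required above, with $n_k^{\delta_k}\ge4^k$ in the new numbering. The nonnegative blocks exclude $p=1$ and $p\ge2$, and are negligible for $1<p<2$. Within $(1,2)$, (5.9) and (5.14) show that the signed blocks exclude exactly the exponents outside $G$. ∎

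PROOF OF THEOREM 3.3. *Construction.* Write $G^*=\bigcap_{j\ge1}S_j$ with $F_\sigma$ sets $S_j\subset(0,1)$. Let $(E_{jl},C_{jl})$ be the pairs of Lemma 5.7(a) for $S_j$ and $T=(0,1)$.

For each nonempty $E_{jl}$, choose $\zeta>0$ not exceeding $\min E_{jl}$ or $\operatorname{dist}(E_{jl},C_{jl})$. Choose $\beta>1/\zeta$ with $e^{-\beta\zeta}\le1/l$. Cover $E_{jl}$ by finitely many intervals $[t^*,t^*+1/\beta]$ with $t^*\in E_{jl}$. Enumerate all these intervals, for all $j$ and $l$, by an index $k$, and put
$$\gamma_k(t)=j^{-1}e^{-\beta(t-t^*)},\qquad\varphi_k(t)=\gamma_k(t)\,1_{\{t>t^*-1/\beta\}}.$$

We have $\varphi_k\le e/j$ everywhere, and $\varphi_k\le1/l$ on $C_{jl}$. Consequently
$$\varphi_k(t)\to0\quad\text{for }t\in G^*. \tag{5.15}$$
Indeed, $\varphi_k(t)>\delta$ requires $j<e/\delta$, and also $l<1/\delta$ or $t\notin C_{jl}$. This leaves finitely many $k$.

For the $k$th interval, put $s=t^*-1/(2\beta)\in(0,1)$ and $a=1/(1-s)>1$. Choose an integer $m=m_k>2m_{k-1}$ with
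$$m^{1/(2\beta)}\ge4^k,\qquad m^{(a-1)/2}\ge4^k.$$
Cut $A_k=[0,m^{-a})$ into $m$ equal intervals $A_{k,n}$, indexed by $m<n\le2m$. For these $n$, add to $H_n$ the kernel
$$n\,j^{-1}e^{\beta t^*}\,1_{[0,e^{-\beta})}(x)\,1_{A_{k,n}}(z).$$
The term added to the estimator has $L_p$ norm $\gamma_k(t)\nu_n$, where $\nu_n$ is the number of $X_1,\dots,X_n$ in $A_{k,n}$.

*Exponents in $G$.* Let $p\in G$, $f\in\mathcal D_p$ and $r=\lceil p\rceil$. Since $t\le1/2$, (5.10) gives
$$nP(A_{k,n})\le2m^{(1-a)/2}\|f1_{A_{k,n}}\|_p .$$
The intervals $A_{k,n}$ are disjoint and $r\ge p$, so
$$\Pr\Big(\max_{m<n\le2m}\nu_n\ge r\Big)\le\sum_n\{nP(A_{k,n})\}^r\le(2\cdot4^{-k}\|f\|_p)^r.$$
If $t\le t^*-1/\beta$, then also
$$\Pr\Big(\max_{m<n\le2m}\nu_n>0\Big)\le2mP(A_k)\le2\|f\|_p\,m^{a(t-s)}\le2\cdot4^{-k}\|f\|_p.$$
By the Borel–Cantelli lemma, almost surely the added terms in block $k$ have norm at most $r\varphi_k(t)$ for all large $k$. Lemma 5.6 and (5.15) give $p\in\mathcal S$.

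*Exponents outside $G$.* Let $p>1$ and $p\notin G$, and fix $j$ with $t\notin S_j$. Infinitely many $k$ with this value of $j$ satisfy $t\in[t^*,t^*+1/\beta]$. For these $k$ we have $\gamma_k(t)\ge1/(ej)$ and, under $f_t$,
$$mP(A_k)\ge2^{-k}m^{a(t-s)}\ge2^k.$$
With probability tending to one along these $k$, one of $X_1,\dots,X_m$ lies in $A_k$. Then $\nu_n\ge1$ for some $n\in(m,2m]$, and the added term has norm at least $1/(ej)$. This rules out almost sure convergence.

Finally, adding (5.12) excludes $p=1$ and does not affect almost sure convergence for any $p>1$. Hence $\mathcal S=G$. ∎
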